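# CONVERGENT SENSITIVITY SERIES IN MOVING COORDINATES FOR CONTROL-CONSTRAINED REACTION-DIFFUSION PROBLEMS WITH GENERIC ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study terminal tracking problems for semilinear reaction-diffusion systems with one distributed control, positive control cost and constant control bounds. The boundary, the reaction terms and the data are real analytic. We prove that state, adjoint and control become analytic functions of the parameters after a parameter-dependent change of space and time coordinates. This holds near every critical point at which the linearized optimality system is invertible and the active set changes its topology only through nondegenerate events at distinct interior times. If the terminal weights are positive and the states are bounded a priori, then for an open dense set of parameters the global solution is unique and satisfies these hypotheses. On this set the minimum value function is analytic, and the first order realtime update extends to updates of all orders which converge geometrically. We also show that neither the change of coordinates nor the condition of distinct times can be omitted.

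**Key words.** optimal control, reaction-diffusion equations, control constraints, parametric sensitivity, analyticity, free boundary, genericity

**AMS subject classifications.** 35K57, 35R35, 49K20, 49K40, 90C31

## 1. Introduction

Realtime control by sensitivity analysis seeks to reconstruct the solution of a perturbed problem from quantities computed in advance for the nominal one.

Our model is the reaction $C_1+C_2\to C_3$ studied by Griesse [10], in which the second substance is supplied at the rate $u$:

$$\partial_ty_1=D_1\Delta y_1-k_1y_1y_2,\qquad \partial_ty_2=D_2\Delta y_2-k_2y_1y_2+u. \tag{1.1}$$

We treat it as a case of a system for $m$ substances. Let $\Omega\subset\mathbb R^d$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, and consider

$$\partial_ty-D\Delta y+R(y,k)=bu\ \text{ on }Q,\qquad \partial_ny=0\ \text{ on }\Sigma,\qquad y(0)=y_0, \tag{1.2}$$

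where $D=\operatorname{diag}(D_i)$ and $b\in\mathbb R^m$. With $\alpha=\operatorname{diag}(\alpha_i)$, the problem is to

$$\text{minimize}\quad \sum_{i=1}^m\frac{\alpha_i}2\|y_i(T)-y_{iT}\|^2_{L^2(\Omega)}+\frac\gamma2\|u\|^2_{L^2(Q)}\quad\text{subject to (1.2), }\ u_a\le u\le u_b. \tag{RD($p$)}$$

The parameter is $p=(D,k,\alpha,\gamma,y_0,y_T)$.

For (1.1), it is shown in [10] that a coercivity condition (AC) makes the local solution $u_p$ Lipschitz continuous and directionally differentiable at a nominal value $p_*$. This justifies the update

$$u_{p_*+\bar p}\approx u_{p_*}+Du(p_*;\bar p). \tag{1.3}$$

For a given perturbation, however, (1.3) offers no way of trading more offline work for more accuracy. Higher derivatives are obstructed by the kink of $u_p$ along the boundary of the active set, which moves with $p$. We address three questions.

(Q1) Does (1.3) extend to a convergent expansion of the perturbed solution?

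(Q2) For which parameters are the hypotheses of such an expansion satisfied?

(Q3) How accurate are the resulting updates, and what limits them?

For analytic data we answer (Q1) by expanding the coordinates together with the solution. The main difficulty is specific to evolution problems. As time passes, components of the active set appear, merge and disappear. At such an *event* the boundary of the active set is tangent to a time slice, and hence characteristic for the heat operator. No change of coordinates which preserves the parabolic form of the equations can flatten it there. Moreover, nondegenerate events survive small perturbations, so they cannot be excluded by a genericity argument.

Section 2 introduces the function spaces and the notion of a regular critical point. Section 3 proves analytic dependence in moving coordinates near such a point (Theorem 3.1). Section 4 answers (Q2). For positive terminal weights and a priori bounded states, the global solution is unique and regular on an open dense set of parameters (Theorem 4.3). No coercivity or strict complementarity is assumed there, and the result covers (1.1) under the sign conditions of [10]. Section 5 answers (Q3). The updates converge geometrically, whereas linear approximation in fixed coordinates is in general at best algebraic. An example shows that two simultaneous events can destroy analyticity in every system of moving coordinates.

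For control-constrained parabolic problems, Bergounioux and Merabet [3] obtained a second order expansion of the optimal value. Malanowski [18] proved Bouligand differentiability of the solutions, and Griesse, Grund and Wachsmuth [11] improved (1.3) by updating the adjoint before projecting. More recent work establishes differentiability of value functions [8, 15]. Expansions of all orders are known in the absence of control constraints; see Kunoth and Schwab [16] and Breiten, Kunisch and Pfeiffer [5]. For ordinary differential equations, junction times can be treated as additional unknowns [20]. We know of no earlier convergent expansion for a parabolic problem with active pointwise bounds on a distributed control.

Several of our tools come from elsewhere. Fixing a free boundary by a change of variables follows Hanzawa [12], and deriving analyticity from maximal regularity follows Angenent [2]. Our treatment of events is modelled on Mather's principle that infinitesimal stability implies stability [19], in weighted spaces of Kondrat'ev's type [14]. Second order differentiability of convex functions is used for genericity in [4], and uniqueness for forward-backward systems is used for stability in [6]. Slow linear approximation of moving features, and remedies for it, are discussed in [13, 23, 24].

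Throughout, $\nabla$ acts in space and $c$ denotes a generic positive constant. A map between real Banach spaces is called analytic if it is locally the sum of a norm convergent power series.

## 2. The Optimal Control Problem

**ASSUMPTION 2.1.** *The domain $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded and has a real analytic boundary. The vector $k$ is finite-dimensional, $R$ is real analytic in $(y,k)$, and $b\ne0$. The bounds $u_a<u_b$ are real constants, and $D_i,\gamma>0$.*

Let $\delta$ be the signed distance to $\partial\Omega$, so that $n=\nabla\delta$ extends the outer normal analytically. Fix $q>d+2$ and put

$$\beta=1-\frac{d+2}q,\qquad W=W^{2,1}_q(Q),\qquad W_\Sigma=W_q^{1-1/q,\,1/2-1/(2q)}(\Sigma).$$

A subscript $+$ marks the subspace of functions vanishing at $t=0$, and a subscript $-$ the subspace of those vanishing at $t=T$. Besides the Schauder estimates, we use the following standard facts [7, 17].

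**(L1)** $W$ embeds into $C^{1+\beta,(1+\beta)/2}(\overline Q)$. Both $W$ and $W_\Sigma$ are Banach algebras, and the traces of $v$ and $\nabla v$ are bounded maps from $W$ to $W_\Sigma$.

**(L2)** For $a>0$, the map $v\mapsto(\pm\partial_tv-a\Delta v,\partial_nv)$ is an isomorphism from $W_\pm$ onto $L^q(Q)\times W_{\Sigma,\pm}$. If a homogeneous Dirichlet or Neumann condition is imposed, then $\pm\partial_t-a\Delta$ is an isomorphism onto $L^q(Q)$. The latter statement holds for every exponent in $(1,\infty)$.

Superposition is analytic on $W$. That is, $(F,v)\mapsto F\circ v\in W$ is analytic when $F$ ranges over the bounded holomorphic functions on a fixed open set containing the range of $v$. Indeed, its complexification is locally bounded by the chain rule and Cauchy's estimates. It is holomorphic after every point evaluation, and these evaluations span a dense subspace of the dual of the reflexive space $W$.

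For the data, let $\hat{\mathcal H}=\{f\in W^2_q(\Omega):\partial_nf=0\}$. Let $\mathcal H$ consist of those $f\in\hat{\mathcal H}$ which have a bounded holomorphic extension to a fixed small complex neighborhood of $\overline\Omega$. Its norm is the supremum of the extension. We write $P$ and $\hat P$ for the sets of parameters with $y_0,y_T$ in $\mathcal H^m$ and $\hat{\mathcal H}^m$, respectively, each with its product norm.

We choose the complex neighborhood so small that $\mathcal H$ is dense in $\hat{\mathcal H}$. To see that this is possible, solve $-\Delta e=1$ with $e=0$ on $\partial\Omega$. The function $e$ is analytic near $\overline\Omega$ by [22], and $a=|\nabla e|^2+e$ is positive on $\overline\Omega$. A smooth $f\in\hat{\mathcal H}$ satisfies $\nabla e\cdot\nabla f=eh$ with $h$ smooth. If polynomials $f',h'$ approximate $f,h$ in $C^3$, then
$$f'-e(\nabla e\cdot\nabla f'-eh')/a$$
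approximates $f$ in $C^2$ and has zero normal derivative. It is holomorphic wherever $e$ and $1/a$ are.

**LEMMA 2.2 (One more derivative).** *Let $v\in W_\pm$ and $\partial_nv=0$, and suppose that $h=\pm\partial_tv-a\Delta v$ has $\nabla h\in L^q$. Then $\|\nabla v\|_W\le c(\|h\|_{L^q}+\|\nabla h\|_{L^q})$.*

*Proof.* By density we may assume that $h$ is smooth and vanishes near the time at which $v$ is prescribed. Then $v$ is smooth. Near $\partial\Omega$, let $Z$ be the field $n$ or one of the tangential fields $e_i-n_in$, regarded as differential operators. Away from $\partial\Omega$, let $Z=e_i$. We have

$$\begin{gathered}(\pm\partial_t-a\Delta)Zv=Zh-a[\Delta,Z]v,\\ Zv=0\text{ on }\Sigma\ \text{ if }Z=n,\qquad \partial_nZv=[n,Z]v\text{ on }\Sigma\ \text{ if }Z\text{ is tangential}.\end{gathered} \tag{2.1}$$

The commutators have orders two and one, respectively. Multiply $Zv$ by a cutoff and apply (L1) and (L2). ∎

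As in [10], a local solution of (RD($p$)) has an adjoint state $\lambda$ with

$$-\partial_t\lambda-D\Delta\lambda+R_y(y,k)^\top\lambda=0,\qquad\partial_n\lambda=0,\qquad\lambda(T)=-\alpha(y(T)-y_T), \tag{2.2}$$

$$u=\Pi(\sigma),\qquad \sigma=b\cdot\lambda/\gamma. \tag{2.3}$$

Here $\Pi$ is the projection onto $[u_a,u_b]$. A solution $w=(y,\lambda)\in W^{2m}$ of (1.2), (2.2), (2.3) is called a *critical point*.

**LEMMA 2.3 (Regularity).** *Let $w$ be a critical point for $p\in\hat P$.*

*(a) For every $\epsilon>0$, $\lambda\in C^{4+\beta,2+\beta/2}(\overline\Omega\times[\epsilon,T-\epsilon])$.*

*(b) If $p\in P$, the entries of $\nabla y$ and $\nabla\lambda$ belong to $W$.*

*The corresponding norms, and the $C^{2+\beta,1+\beta/2}$ norm of $y$ on $\overline\Omega\times[\epsilon,T-\epsilon]$, are locally bounded in $(w,p)$.*

*Proof.* The control is Hölder continuous. Schauder estimates with time cutoffs give $y,\lambda\in C^{2+\beta,1+\beta/2}$ away from $t=0,T$. A second application to (2.2) gives (a). Since $\nabla u$ is bounded, Lemma 2.2 applies to $y-y_0$ and then to $\lambda+\alpha(y-y_T)$, which proves (b). ∎

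The *inactive set* and the *junction set* of a critical point are the subsets

$$I=\{u_a<\sigma<u_b\},\qquad \Gamma=\{\sigma=u_a\}\cup\{\sigma=u_b\}$$

of $\overline Q$. An *event* is a point of $\Gamma$ at which $\nabla\sigma=0$. Events on $\partial\Omega$ are allowed.

Put $A=R_y(y,k)$, $H=\sum_i\lambda_i\partial_y^2R_i(y,k)$ and $\bar\sigma=b\cdot\bar\lambda/\gamma$. The linearized optimality system is

$$\begin{aligned}\partial_t\bar y-D\Delta\bar y+A\bar y-1_I\,b\bar\sigma&=h_1,&\qquad\bar y(0)&=0,\\ -\partial_t\bar\lambda-D\Delta\bar\lambda+A^\top\bar\lambda+H\bar y&=h_2,&\bar\lambda(T)&=-\alpha(\bar y(T)-\eta),\end{aligned} \tag{2.4}$$

with homogeneous Neumann conditions.

**DEFINITION 2.4.** *A critical point is regular if it satisfies the following conditions.*

**(N)** *For $h=0$ and $\eta=0$, system (2.4) has only the zero solution in $W^{2m}$.*

**(J1)** *At every event, $0<t<T$, $\partial_t\sigma\ne0$ and $\det\nabla^2\sigma\ne0$.*

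**(J2)** *Different events occur at different times.*

Condition (AC) of [10] implies (N). Indeed, for a homogeneous solution with $\bar u=1_I\bar\sigma$, integration of $\frac d{dt}\int_\Omega\bar y\cdot\bar\lambda$ gives
$$\int_\Omega\bar y(T)\cdot\alpha\bar y(T)+\int_Q(\gamma\bar u^2+\bar y\cdot H\bar y)=0,$$
and the left side is the Hessian of the Lagrangian.

At a boundary event, tangential differentiation of $\partial_n\sigma=0$ shows that

$$\nabla^2\sigma\ \text{ preserves the normal line and the tangent space of }\partial\Omega. \tag{2.5}$$

Condition (J1) implies that events are isolated. At an interior event, the map $(x,t)\mapsto(\sigma,\nabla\sigma)$ has an invertible Jacobian. At a boundary event, $\partial_n^2\sigma\ne0$ excludes nearby interior events, and $\sigma$ together with its tangential gradient has an invertible Jacobian on $\Sigma$. Thus there are finitely many events. Since $\nabla\sigma=0$ almost everywhere on a level set, (J1) also implies $|\Gamma|=0$.

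**PROPOSITION 2.5 (First order stability).** *Let $w_*$ be a critical point for $p_*\in\hat P$ which satisfies (N) and $|\Gamma|=0$. For $p\in\hat P$ near $p_*$ there is a unique critical point $w_p$ near $w_*$. The map $p\mapsto w_p\in W^{2m}$ is Lipschitz continuous and strictly differentiable at $p_*$. Its derivative in a target direction $\eta$ solves (2.4) with $h=0$.*

*Condition (N) holds for $w_p$. If $w_*$ satisfies (J1), so does $w_p$, and it has exactly one event near each event of $w_*$ and no others. If $w_*$ is regular, so is $w_p$.*

*Proof.* Take as unknowns

$$\tilde y=y-y_0\in W_+^m,\qquad \tilde\lambda=\lambda+\alpha(y-y_T)\in W_-^m. \tag{2.6}$$

The equations are the two differential equations together with $\partial_n\tilde y=\partial_n\tilde\lambda=0$. If $\sigma$ and $\sigma'$ are uniformly within $\epsilon$ of $\sigma_*$, then

$$\|\Pi(\sigma)-\Pi(\sigma')-1_I(\sigma-\sigma')\|_{L^q}\le\big|\{\operatorname{dist}(\sigma_*,\{u_a,u_b\})\le\epsilon\}\big|^{1/q}\,\|\sigma-\sigma'\|_\infty. \tag{2.7}$$

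Since $|\Gamma|=0$, the system is strictly differentiable at $(w_*,p_*)$. By (L2), its derivative in the unknowns is a triangular isomorphism plus a compact operator. It is injective by (N), hence invertible. The implicit function theorem gives the first assertions.

As $p\to p_*$, the indicator of the inactive set converges in $L^q$. The linearized operator therefore converges in norm, and (N) persists. Furthermore, $(\sigma_p,\nabla\sigma_p)$ converges uniformly on $\overline Q$. By Lemma 2.3 and interpolation, $\sigma_p$ also converges in $C^2(\overline\Omega\times[\epsilon,T-\epsilon])$. The argument preceding the proposition is stable under this convergence, which proves the remaining assertions. ∎

## 3. Moving Coordinates and Analyticity of Solutions

Fix $p_*\in P$ and a regular critical point $w_*$ with events $z_j=(x_j,t_j)$. In this section, $I$ and $\Gamma$ refer to $w_*$. By (J2), we can choose $\omega_j\in C_c^\infty(0,T)$, with arbitrarily small supports, such that $\omega_j=1$ near $t_j$ and $\omega_j=0$ near the other event times. Let

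$$\Xi=\{\xi=(X,\vartheta):\ X\in W^d,\ X\cdot n=0\text{ on }\Sigma,\ \vartheta\in\operatorname{span}\{\omega_j\}\}.$$

Take a smooth cutoff $\zeta_0$ which equals one near $\partial\Omega$ and is supported where $\delta$ is analytic. For small $\xi$ define

$$\begin{gathered}\Theta_\xi(x,t)=(\phi(x,t),\,t+\vartheta(t)),\\ \phi=x+X-\zeta_0(x)\big[\delta(x+X)-\delta(x)-n(x)\cdot X\big]\,n(x+X).\end{gathered} \tag{3.1}$$

The map $X\mapsto\phi\in W^d$ is analytic, and $\phi=x+X+O(\|X\|^2)$. On $\Sigma$, the point $\phi$ is the projection of $x+X$ onto $\partial\Omega$. Being $C^1$ close to the identity, each $\phi(\cdot,t)$ is therefore a diffeomorphism of $\overline\Omega$. Thus $\Theta_\xi$ is a homeomorphism of $\overline Q$ which maps time slices to time slices.

**THEOREM 3.1 (Analyticity in moving coordinates).** *Let $w_*$ be a regular critical point for $p_*\in P$, and let $w_p$ be the branch from Proposition 2.5. On a neighborhood of $p_*$ in $P$ there is an analytic map $p\mapsto\xi(p)\in\Xi$, with $\xi(p_*)=0$, such that $\Theta_p=\Theta_{\xi(p)}$ has the following properties.*

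*(a) It maps the inactive set, the two active sets, the junction set and the events of $w_*$ onto those of $w_p$.*

*(b) The maps $p\mapsto w_p\circ\Theta_p\in W^{2m}$ and $p\mapsto u_p\circ\Theta_p\in C(\overline Q)$ are analytic.*

*(c) The objective value, the volumes of the active sets, and the positions and times of the events are analytic functions of $p$.*

We first solve the optimality system with active sets prescribed by $\xi$. Afterwards we determine $\xi$ so that the prescribed sets are the correct ones.

By the chain rule, $v\mapsto v\circ\Theta_\xi$ is an isomorphism of $L^q(Q)$ and of $W$, with uniform bounds for small $\xi$. Here the spatial inverse of $\phi$ belongs to $W^d$, as one sees by mollifying an extension of $\phi$ and differentiating the inverse. By density of smooth functions, $v\circ\Theta_\xi\to v$ in $W$ as $\xi\to0$.

For $V=v\circ\Theta_\xi$, the derivatives of $v$ pull back to

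$$\nabla^\xi V=(\nabla\phi)^{-\top}\nabla V,\qquad \partial_t^\xi V=\frac{\partial_tV-\partial_t\phi\cdot\nabla^\xi V}{1+\vartheta'},\qquad\partial_n^\xi V=(n\circ\phi)\cdot\nabla^\xi V.$$

The operators $\partial_t^\xi,\nabla^\xi\nabla^\xi:W\to L^q$ and $\partial_n^\xi:W\to W_\Sigma$ depend analytically on $\xi$ in operator norm. This follows from (L1), because the unbounded coefficients $\nabla^2\phi$ and $\partial_t\phi$ occur linearly and multiply only the bounded function $\nabla V$.

**LEMMA 3.2 (Prescribed active sets).** *For $(\xi,p)$ near $(0,p_*)$, the system consisting of (1.2), (2.2) and*

$$u\circ\Theta_\xi=u_*+1_I\,(\sigma\circ\Theta_\xi-\sigma_*),\qquad\sigma=b\cdot\lambda/\gamma, \tag{3.2}$$

*has a unique solution $w=(y,\lambda)$ near $w_*$. It has the following properties.*

*(a) $w\circ\Theta_\xi\in W^{2m}$ is analytic in $(\xi,p)$.*

*(b) For $p=p_*$, we have $\|w\circ\Theta_\xi-w_*\circ\Theta_\xi\|_W=o(\|\xi\|)$.*

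*(c) For $T'<T$, the entries of $(\nabla\lambda)\circ\Theta_\xi$ are analytic in $(\xi,p)$ with values in $W_q^{2,1}(\Omega\times(0,T'))$.*

*Proof.* Pull the system back by $\Theta_\xi$, and use the pullbacks of (2.6) as unknowns. They lie in the fixed space $W_+^m\times W_-^m$. Their images under $\partial_n^\xi$ lie in $W_{\Sigma,+}^m\times W_{\Sigma,-}^m$. The data enter through $y_0\circ\phi$ and $y_T\circ\phi$, which are analytic in $(\xi,p)$ by the choice of $\mathcal H$. Relation (3.2) is affine in $\sigma\circ\Theta_\xi$. Thus the transformed system is analytic in all its arguments. Its derivative in the unknowns at the nominal point is the isomorphism from Proposition 2.5. The analytic implicit function theorem gives existence, uniqueness and (a).

For (b), insert $w_*\circ\Theta_\xi$ into the transformed system. The only residual is $b$ times
$$\Pi(\sigma_*\circ\Theta_\xi)-\Pi(\sigma_*)-1_I(\sigma_*\circ\Theta_\xi-\sigma_*).$$
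The function $\sigma_*$ is Lipschitz in $x$, and Lipschitz in $t$ near the supports of the $\omega_j$. Hence $\|\sigma_*\circ\Theta_\xi-\sigma_*\|_\infty\le c\|\xi\|$. By (2.7) the residual is $o(\|\xi\|)$ in $L^q$, and local invertibility gives (b).

For (c), apply (2.1) to $v=\lambda_i$, with $h=-(R_y^\top\lambda)_i$ and $\mathcal P=-\partial_t-D_i\Delta$. Let $\zeta(x,t)$ be a smooth cutoff which vanishes near $t=T$ and is supported where $Z$ is defined. Put $V=(Zv)\circ\Theta_\xi$. Lemma 2.2 shows that $\zeta V\in W_-$ for each $(\xi,p)$. The pulled back operator satisfies

$$\mathcal P^\xi(\zeta V)=\zeta\,(Zh-D_i[\Delta,Z]v)\circ\Theta_\xi+V\,\mathcal P^\xi\zeta-2D_i\nabla^\xi\zeta\cdot\nabla^\xi V.$$

By (a) and the analyticity of $Z$, the function $V$ is analytic in the supremum norm, and the right side is analytic in $L^q$. On $\Sigma$, either $\zeta V=0$ or
$$\partial_n^\xi(\zeta V)=V\partial_n^\xi\zeta+\zeta\,([n,Z]v)\circ\Theta_\xi.$$
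This expression involves only first derivatives of $v\circ\Theta_\xi$ and $\phi$, so it is analytic in $W_{\Sigma,-}$. The transformed boundary value problems are small analytic perturbations of those in (L2). Their inverses are analytic, and hence so is $\zeta V\in W$. ∎

For the solution of Lemma 3.2, put

$$\psi=(\sigma-u_a)(u_b-\sigma),\qquad\Psi=\psi\circ\Theta_\xi,\qquad\Psi'=(\nabla\psi)\circ\Theta_\xi.$$

We want $\Psi$ to have the same sign as $\psi_*$. Linearizing this requirement leads to a division by $\nabla\psi_*$, which vanishes at the events. We therefore need a space whose elements have one additional order of regularity at these points.

Near an event we place the origin at $z_j$ and write $\rho=\max(|x|,|t|^{1/2})$. Let $O_j=Q\cap\{\rho<r_0\}$, with $r_0$ so small that these sets have disjoint closures and every $\omega_i$ is constant on each of them. For $r=2^{-l}r_0$, $l\ge0$, let $C_r=O_j\cap\{r/2\le\rho<r\}$ and

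$$[v]_r=\sup_{C_r}\big(|v|+r|\nabla v|\big)+r^{1+\beta}\big\||\nabla^2v|+|\partial_tv|\big\|_{L^q(C_r)}.$$

Since $|C_r|^{1/q}\le cr^{1-\beta}$, Leibniz' rule gives $[vv']_r\le c[v]_r[v']_r$. Likewise, if $[v]_r\le cr^a$ and $|v|\ge r^a/c$ on $C_r$, then $[1/v]_r\le c'r^{-a}$.

**LEMMA 3.3 (A Hardy inequality).** *Let $v\in W^{2,1}_q(O_j)$ satisfy $v(0)=0$ and $\nabla v(0)=0$, and put $f=|\nabla^2v|+|\partial_tv|$. For $a\in\{0,1\}$,*

$$\sum_r\big(r^{-a-1-\beta}[v]_r\big)^q\le c\,\|\rho^{-a}f\|^q_{L^q(O_j)}.$$

*Proof.* Choose $q'\in(d+2,q)$ and put $\beta'=1-(d+2)/q'$. After parabolic rescaling, the sets $Q\cap\{\rho<r\}$ are cylinders over uniformly Lipschitz domains. The embedding and Poincaré inequalities give
$$\sup_{\rho<r}\big(|v|+r|\nabla v|\big)\le cr^{1+\beta'}\|f\|_{L^{q'}(\rho<r)}.$$
Applying Hölder's inequality on each shell, we obtain
$$r^{-a-1-\beta}[v]_r\le c\sum_{r'\le r}(r'/r)^{a+\beta-\beta'}\|\rho^{-a}f\|_{L^q(C_{r'})}.$$
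Young's inequality for sequences completes the proof. ∎

Let $\mathcal B_j=\mathbb R\oplus\rho L^q(O_j)$. The sum is direct because $1/\rho\notin L^q$. The continuous functions $h$ on $\overline{O_j}$ with $(h-h(0))/\rho\in L^q$ form a Banach algebra $\mathcal A_j\subset\mathcal B_j$. By (L1) and Lemma 3.3 with $a=0$, the linear maps

$$v\mapsto\nabla v\in\mathcal A_j^d,\qquad v\mapsto(v-v(0))/\rho\in L^\infty(O_j) \tag{3.3}$$

are bounded on $W_q^{2,1}(O_j)$. Define the Banach space

$$G=\{g\in W:\ \partial_tg\text{ and the entries of }\nabla^2g\text{ belong to }\mathcal B_j\text{ for every }j\}.$$

Each $g\in G$ has a Taylor polynomial at $z_j$, spanned by $1$, $x_i$, $x_ix_l$ and $t$. Its coefficients are determined by $g(0)$, $\nabla g(0)$ and the constant parts of $\nabla^2g$ and $\partial_tg$. By Lemma 3.3 with $a=1$, the remainder is $O(\rho^{2+\beta})$.

Choose smooth cutoffs $\zeta_j$ with small disjoint supports and $\zeta_j=1$ on $O_j$. The function $\Psi$ need not belong to $G$, so we correct it:

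$$\mathcal E(\xi,p)=\Psi-\sum_j\zeta_j\,\Psi'(z_j)\cdot\big(\phi-\phi(z_j)-(x-x_j)\big). \tag{3.4}$$

**LEMMA 3.4 (The corrected switching function).** *The map $\mathcal E$ is analytic with values in $G$. It satisfies $\nabla\mathcal E(z_j)=\Psi'(z_j)$ and $\mathcal E(0,p_*)=\psi_*$. Its derivative with respect to $\xi$ at $(0,p_*)$ is*

$$\mathcal T\xi=X\cdot\nabla\psi_*+\vartheta\,\partial_t\psi_*.$$

*In particular, $\mathcal T:\Xi\to G$ is bounded.*

*Proof.* By Lemma 3.2, $\mathcal E$ is analytic in $W$, and $\Psi'$ is analytic in $W^{2,1}_q(O_j)^d$. On $O_j$ we have $\vartheta'=0$, and the chain rule gives

$$\begin{aligned}\nabla\mathcal E&=(\nabla\phi)^\top(\Psi'-\Psi'(0))+\Psi'(0),\\ \nabla^2\mathcal E&=(\nabla\phi)^\top\nabla\Psi'+(\Psi'-\Psi'(0))\cdot\nabla^2\phi,\\ \partial_t\mathcal E&=(\partial_t\psi)\circ\Theta_\xi+(\Psi'-\Psi'(0))\cdot\partial_t\phi.\end{aligned}$$

By (3.3), the final terms in the last two lines are analytic in $\rho L^q$, and $(\nabla\phi)^\top\nabla\Psi'$ is analytic in $\mathcal A_j$. For the remaining term, the adjoint equation gives
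$$(\partial_t\lambda_i)\circ\Theta_\xi=-D_i\,\nabla^\xi\cdot\big((\nabla\lambda_i)\circ\Theta_\xi\big)+(R_y^\top\lambda)_i\circ\Theta_\xi.$$
This is analytic in $\mathcal A_j$ by Lemma 3.2(c) and (3.3). The same then holds for $(\partial_t\psi)\circ\Theta_\xi$, so $\mathcal E$ is analytic in $G$.

Each correction term in (3.4) is a product of two factors which vanish at $(0,p_*)$. It does not contribute to the derivative. By Lemma 3.2(b), the derivative of $\Psi$ agrees pointwise with that of $\psi_*\circ\Theta_\xi$, which is $\mathcal T\xi$. ∎

**LEMMA 3.5 (Division).** *There are bounded linear maps $\mathcal R:G\to\Xi$, $\mathcal M:G\to C(\overline Q)$ and $c_j:G\to\mathbb R$ such that*

$$g=\mathcal T\mathcal Rg+(\mathcal Mg)\,\psi_*+\sum_{x_j\in\partial\Omega}c_j(g)\,\zeta_j\delta\qquad\text{for all }g\in G. \tag{3.5}$$

*Proof.* Put $M=\nabla^2\psi_*(z_j)$ and $\tau=\partial_t\psi_*(z_j)$. By (J1), $M$ is invertible and $\tau\ne0$. Moreover,

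$$\psi_*=\tau t+\tfrac12x\cdot Mx+O(\rho^{2+\beta}),\qquad\nabla\psi_*=Mx+O(\rho^{1+\beta}). \tag{3.6}$$

We first show that terms of the form occurring in (3.5) realize any Taylor polynomial at $z_j$ while vanishing near the other events. We match the coefficients in the following order. No step changes the coefficients already matched.

- The constant is matched by a multiple of $\mathcal T(0,\omega_j)$.
- Let $Z$ be a smooth vector field tangent to $\partial\Omega$. Then $\mathcal T(\zeta_jZ,0)$ vanishes at $z_j$ and has gradient $MZ(0)$. This gives all linear terms at an interior event. At a boundary event it gives the tangential ones by (2.5), and $\zeta_j\delta$ supplies the normal one.
- The coefficient of $t$ is matched by a multiple of $\zeta_j\psi_*$.
- The field $\zeta_j(a\cdot x)Z$ produces the polynomial $(a\cdot x)(MZ(0)\cdot x)$. At a boundary event, the field $\zeta_j\delta n$ also produces a nonzero multiple of $(n\cdot x)^2$. These polynomials span all quadratic forms.

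This defines the three maps on a finite-dimensional complement of the subspace on which all Taylor polynomials vanish. For $g$ in that subspace, put

$$\Upsilon=|\nabla\psi_*|^4+\psi_*^2,\qquad X=\frac{g\,|\nabla\psi_*|^2\,\nabla\psi_*}{\Upsilon},\qquad\mathcal Mg=\frac{g\,\psi_*}{\Upsilon},$$

and let $\mathcal Rg=(X,0)$ and $c_j(g)=0$. Then (3.5) holds, and $X\cdot n=0$ because $\partial_n\psi_*=0$.

It remains to prove the bounds. The function $\Upsilon$ vanishes only at the events, and $\nabla\psi_*\in W^d$ by Lemma 2.3(b). Away from the events the bounds follow from (L1). Near an event, (3.6) gives $\Upsilon\ge\rho^4/c$. We also have $[\nabla\psi_*]_r\le cr$ and $[\psi_*]_r\le cr^2$. Hence
$$[X]_r\le cr^{-1}[g]_r.$$
Lemma 3.3 with $a=1$ now yields $\sum_r(r^{-1-\beta}[X]_r)^q\le c\|g\|_G^q$. Thus $\nabla^2X$ and $\partial_tX$ lie in $L^q$, while $X$ and $\nabla X$ tend to zero at the event. A point is removable for Sobolev functions, so $\|X\|_W\le c\|g\|_G$. Finally, $|\mathcal Mg|\le c\rho^\beta\|g\|_G$ near the event. ∎

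*Proof of Theorem 3.1.* Consider the following equation for $g\in G$:

$$\mathcal E(\mathcal Rg,p)-\psi_*+g-\mathcal T\mathcal Rg=0. \tag{3.7}$$

It is analytic and holds at $(0,p_*)$, where its derivative in $g$ is the identity. It therefore has an analytic solution $g(p)$ with $g(p_*)=0$. Put $\xi(p)=\mathcal Rg(p)$. By (3.5),

$$\mathcal E=(1-\mathcal Mg)\psi_*-\sum_{x_j\in\partial\Omega}c_j(g)\,\zeta_j\delta.$$

The first term on the right is $O(\rho^2)$ at $z_j$. Taking gradients gives $\Psi'(z_j)=0$ at an interior event, and $\Psi'(z_j)=-c_j(g)\,n(x_j)$ at a boundary event. In the latter case, the Neumann condition says that $\Psi'(z_j)$ is orthogonal to $n(\phi(z_j))$. This vector is close to $n(x_j)$, so $c_j(g)=0$. All corrections in (3.4) thus vanish, and

$$\Psi=(1-\mathcal Mg)\,\psi_*,\qquad\|\mathcal Mg\|_\infty<1.$$

Consequently $\Psi$ and $\psi_*$ have the same sign everywhere. Since $\sigma\circ\Theta_p$ is uniformly close to $\sigma_*$, it lies below, at or above either bound exactly where $\sigma_*$ does. Relation (3.2) therefore reads $u=\Pi(\sigma)$. The solution of Lemma 3.2 is a critical point near $w_*$, hence equal to $w_p$.

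This proves (a), where Proposition 2.5 excludes further events. Assertion (b) follows from Lemma 3.2(a) and (3.2). For (c), the events are the points $\Theta_p(z_j)$. The objective and the volumes become integrals of analytic expressions in $w_p\circ\Theta_p$, $u_p\circ\Theta_p$, $y_T\circ\phi$, $\det\nabla\phi$ and $\vartheta'$ over fixed sets. ∎

## 4. Genericity of Regular Solutions

In this section all $\alpha_i$ are positive. We show that regularity can be achieved by perturbing only the target $y_T$. The first tool is a classical uniqueness principle, cf. [1].

**LEMMA 4.1 (Forward-backward uniqueness).** *Let $w$ be a vector of functions in $L^2(\Omega\times(t_1,T))$. Suppose that $\partial_tw_i+a_i\Delta w_i=f_i$ and $w(T)=0$ hold for each Fourier coefficient with respect to the Neumann eigenfunctions. Here the $a_i$ are real numbers of either sign. If $|f|\le c|w|$, then $w=0$.*

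*Proof.* Let $\varphi=\tau(t-t_1)^2/2$. For $v\in H_0^1(t_1,T)$ and $a\in\mathbb R$, put $g=e^\varphi v$. Integration by parts gives
$$\int e^{2\varphi}(v'+av)^2=\int\big(g'^2+(a-\varphi')^2g^2+\tau g^2\big)\ge\tau\int e^{2\varphi}v^2.$$
Apply this to the Fourier coefficients of $\zeta w$, where $\zeta(t_1)=0$ and $\zeta=1$ on $[t_1+\epsilon,T]$. Summation yields
$$(\tau-2c^2)\int e^{2\varphi}\|\zeta w\|^2_{L^2(\Omega)}\,dt\le c_\epsilon e^{\tau\epsilon^2}.$$
Let $\tau\to\infty$ and then $\epsilon\to0$. ∎

For $M\in\{\Omega,\partial\Omega\}$, let $\nabla_M$ and $\nabla_M^2$ denote derivatives in local coordinates of $M$, and put $j_M\sigma=(\sigma,\nabla_M\sigma)$.

**LEMMA 4.2 (The target controls the switching function).** *Consider a critical point satisfying (N). For $\eta\in\hat{\mathcal H}^m$, let $\bar\sigma$ be given by (2.4) with $h=0$. Let $x\in M$, and let $0\le t_0\le T$ in (a) and $0<t_0<T$ otherwise. Each of the following bounded linear maps of $\eta$ is surjective:*

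*(a) $j_M\bar\sigma(x,t_0)$;*

*(b) $(j_M\bar\sigma,\partial_t\bar\sigma)(x,t_0)$;*

*(c) $(j_M\bar\sigma,\nabla_M^2\bar\sigma\,v)(x,t_0)$, for a fixed vector $v\ne0$;*

*(d) $(j_M\bar\sigma,\partial_n^2\bar\sigma)(x,t_0)$, if $M=\partial\Omega$;*

*(e) $(j_M\bar\sigma(x,t_0),\,j_{M'}\bar\sigma(x',t_0))$, for $x'\in M'\in\{\Omega,\partial\Omega\}$ with $x'\ne x$.*

*Proof.* Write (2.4) as $\mathcal L\bar w=h$, and denote the zero order part of $\mathcal L$ by $V$. For $r\in\{2,q\}$, the mild form of (2.4) is an equation of type identity plus compact in $L^r(Q)^{2m}$. Repeated use of (L2) and the Sobolev embedding shows that its kernel lies in $W^{2m}$, so the kernel is trivial by (N). The solution operator therefore satisfies

$$\|\mathcal S(h,\eta)\|_{L^r}\le c\big(\|h\|_{L^r}+\|\eta\|_{L^r(\Omega)}\big),\qquad\|\mathcal S(h,0)\|_W\le c\|h\|_{L^q}. \tag{4.1}$$

Take a linear combination of the entries of one of the maps (a)–(e). After eliminating $\partial_t\bar\lambda$ by its equation, the combination has the form
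$$\ell(\bar w)=\mu(\bar\lambda(t_0))+\mu'(\bar y(t_0)).$$
Here $\mu$ consists of point derivatives of order at most two. The functional $\mu'$ consists of point values and occurs only together with $\partial_t\bar\sigma$. Suppose that $\ell(\mathcal S(0,\eta))=0$ for all $\eta$. We claim that every smooth $\varphi$ with $\partial_n\varphi=0$ satisfies

$$|\mu(\varphi)|\le c\|\varphi\|_{W^2_q},\qquad\text{and}\qquad|\mu(\varphi)|\le c\|\varphi\|_{L^q}\ \text{ if }\mu\text{ has order at most one}. \tag{4.2}$$

If $t_0=T$, then $\mu$ has order at most one and $\mu(\alpha\eta)=\mu(\alpha\bar y(T))$. By (4.1) and (L2), $\|\bar y\|_W\le c\|\eta\|_{L^q}$. This proves (4.2) in this case.

Now let $t_0<t_1<T$, and let $h$ vanish for $t<t_1$. Apply (L2) and the Sobolev embedding repeatedly on shrinking intervals $(0,t')$ with $t_0<t'<t_1$, cutting off $\bar\lambda$ at the right end. A final application of Lemma 2.2 gives $|\ell(\bar w)|\le c\|\bar w\|_{L^2(Q)}$ for $\bar w=\mathcal S(h,\eta)$. In particular, the maps in the lemma are bounded. By (4.1) and our supposition, there is $w^\sharp\in L^2$ such that
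$$\ell(\mathcal S(h,\eta))=\int_{t_1}^T\!\!\int_\Omega h\cdot w^\sharp.$$

Let $\bar w$ be any smooth function with $\partial_n\bar w=0$ which vanishes for $t\le t_1$. Since $\alpha$ is invertible, $\bar w=\mathcal S(\mathcal L\bar w,\eta)$ for some $\eta$. Also $\ell(\bar w)=0$, so $\int\mathcal L\bar w\cdot w^\sharp=0$. The terminal value of $\bar w$ is unrestricted. Hence $w^\sharp$ solves the transposed system with $w^\sharp(T)=0$ in the sense of Lemma 4.1, and $w^\sharp=0$. We conclude that

$$\ell(\mathcal S(h,0))=0\quad\text{whenever }h\text{ is supported in }\{t>t_0\}. \tag{4.3}$$

Choose a time cutoff $0\le\zeta\le1$ which equals one for $t\le t_0+\epsilon$ and zero for $t\ge t_0+2\epsilon$. Using the Neumann heat semigroup, put
$$\pi(t)=\zeta(t)\,e^{(t_0+2\epsilon-t)D\Delta}\varphi,\qquad\hat w=(0,\pi).$$
Then $\mathcal L\hat w-V\hat w$ is supported in $\{t\ge t_0+\epsilon\}$. By (4.3),
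$$\mu(\pi(t_0))=\ell(\hat w)=\ell(\mathcal S(V\hat w,0)).$$
If $\mu$ has order at most one, (4.1) bounds the right side by $c\|\pi\|_{L^q}\le c\|\varphi\|_{L^q}$. In general we also apply Lemma 2.2, with a fixed time cutoff, to the adjoint component. Its source is $A^\top\pi$, and its coefficients lie in $W$. This gives the bound $c(\|\pi\|_{L^q}+\|\nabla\pi\|_{L^q})\le c\|\varphi\|_{W_q^2}$. The constants do not depend on $\epsilon$, and $\pi(t_0)\to\varphi$ in $C^2$ by Lemma 2.2. This proves (4.2).

In cases (b)–(d), test the first inequality with $\varphi=b\,g\,\chi_\epsilon$. Here $g$ is a quadratic form centered at $x$, and $\chi_\epsilon$ is a cutoff at scale $\epsilon$ equal to one near $x$. At the boundary we use normal coordinates, take for $g$ a tangential quadratic form or $\delta^2$, and choose $\partial_n\chi_\epsilon=0$. Then $\|\varphi\|_{W_q^2}=O(\epsilon^{d/q})$, while $\mu(\varphi)$ does not depend on $\epsilon$. Hence the coefficients of $\partial_t\bar\sigma$, $\nabla_M^2\bar\sigma\,v$ and $\partial_n^2\bar\sigma$ vanish. For the first of these we use $b\cdot Db>0$.

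The second inequality now applies in every case. The functional $\mu$ annihilates test functions supported in $\Omega$ away from $x$ and $x'$, and these are dense in $L^q$. Thus $\mu(\varphi)=0$ for all smooth $\varphi$ with $\partial_n\varphi=0$. The jets $j_M$ of such functions can be prescribed at distinct points, so the remaining coefficients vanish as well. ∎

We call $p\in P$ *admissible* if all $\alpha_i>0$ and (1.2) has a solution in $W^m$ for every feasible control, with a supremum bound independent of the control. The set $P_{\rm ad}$ of these parameters is open. Indeed, as long as the states for $p$ and $p'$ differ by at most one, their difference solves a linear system with bounded coefficients and data of size $O(\|p-p'\|)$. For (1.1), the comparison argument of [10, Theorem 2.2] gives the required bound whenever $k_i\ge0$, $y_{i0}\ge0$ and $u_a\ge0$.

For admissible $p$, the direct method gives a global solution. Let $\Phi(p)$ be the minimum value. We shall use the following compactness property.

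**(C)** If $p_l\to p$ in $P_{\rm ad}$ and the critical points $w_l$ belong to global solutions, then a subsequence converges in $W^{2m}$ to the critical point of a global solution for $p$.

To verify it, note that the $w_l$ are bounded in $W^{2m}$. A subsequence converges uniformly, and by (2.3) so do the controls. Convergence in $W^{2m}$ follows from (L2), and minimality passes to the limit.

**THEOREM 4.3 (Generic analyticity).** *Let $P_{\rm reg}$ be the set of $p\in P_{\rm ad}$ for which (RD($p$)) has exactly one global solution and this solution is regular. Then $P_{\rm reg}$ is open and dense in $P_{\rm ad}$. Near each of its points, Theorem 3.1 describes the global solution. In particular, $\Phi$ is analytic on $P_{\rm reg}$.*

*More precisely, let $p\in P_{\rm ad}$. Let $\eta_j\in\mathcal H^m$ satisfy $\sum_j\|\eta_j\|_{\mathcal H^m}<\infty$ and span a dense subspace of $\hat{\mathcal H}^m$. Obtain $p(s)$ from $p$ by adding $\sum_js_j\eta_j$ to the target. Then $p(s)\in P_{\rm reg}$ for almost every $s\in[-1,1]^{\mathbb N}$, with respect to the product of the uniform distributions.*

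*Proof.* By (C), all global solutions for parameters near a point of $P_{\rm reg}$ lie on the branch of Proposition 2.5. This proves openness and shows that Theorem 3.1 applies to them. Density follows from the last assertion by scaling the $\eta_j$. We prove that assertion in four steps.

*Step 1: terminal states.* The function
$$s\mapsto\frac12\int_\Omega y_T(s)\cdot\alpha y_T(s)-\Phi(p(s))$$
is a supremum of affine functions. For any optimal state $y$, the numbers $\int_\Omega\alpha y(T)\cdot\eta_l$ form a subgradient. By Mignot's theorem [21], the subdifferential of a finite convex function of finitely many variables is single-valued and differentiable at almost every point.

Apply this in the variables $(s_j,s_l)$ and use Fubini's theorem. For almost every $s$ and all $j,l$, there is a constant $c=c(s,j,l)$ such that

$$\Big|\int_\Omega\alpha\big(y'(T)-y(T)\big)\cdot\eta_l\Big|\le c|h|\qquad\text{for }|h|\le1, \tag{4.4}$$

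whenever $y$ is optimal for $s$ and $y'$ is optimal for $s+he_j$. The set $\mathcal G$ of these $s$ is Borel. Indeed, by (C), the set on which (4.4) fails for fixed $j,l,c$ is $\sigma$-compact.

*Step 2: uniqueness and a Lipschitz bound.* Let $s\in\mathcal G$. Taking $h=0$ in (4.4) shows that all global solutions have the same $y(T)$, hence the same $\lambda(T)$. Since $\Pi$ is Lipschitz, Lemma 4.1 applies to the difference of two of their critical points. The global solution is therefore unique.

Denote its critical point by $w$, and let $w_h$ belong to any global solution for $s+he_j$. By (L2),
$$\|w_h-w\|_W\le c\big(\|w_h-w\|_\infty+|h|\big).$$
Suppose that $\|w_h-w\|_\infty/|h|\to\infty$ along a sequence. A subsequence of $(w_h-w)/\|w_h-w\|_\infty$ then converges weakly in $W^{2m}$, and uniformly, to some $\bar w\ne0$. The limit satisfies the differential inequality of Lemma 4.1. By (4.4) we have $\bar y(T)=0$, and by the terminal condition $\bar\lambda(T)=0$. This contradicts Lemma 4.1. Hence $\|w_h-w\|_W\le c|h|$.

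*Step 3: condition (N) and strict complementarity.* Stepanov's theorem [9, 3.1.9] states that a real function is differentiable almost everywhere on the set where it is pointwise Lipschitz. Apply it along coordinate lines to $s\mapsto\int_Qu_s\varphi$. Here $u_s$ is any selection of global solutions, and $\varphi$ runs through a countable dense subset of $L^2(Q)$. By Step 2 and Fubini's theorem, for almost every $s$ and every $j$,
$$\frac{u_{s+he_j}-u_s}h\rightharpoonup\bar u_j\qquad\text{as }h\to0\text{ through rationals of either sign}.$$
This is a measurable condition, since for almost every $s$ all its rational coordinate translates in the cube belong to $\mathcal G$, where $u_s$ is continuous.

The difference quotients of $w$ then converge uniformly to the solution $\bar w_j$ of the linearized state and adjoint equations with control $\bar u_j$ and target direction $\eta_j$. By (2.3), $\bar u_j=1_I\bar\sigma_j$ outside $\Gamma$. On $\Gamma$, the two one-sided limits are $\max(\bar\sigma_j,0)$ and $\min(\bar\sigma_j,0)$. They agree, so

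$$\bar u_j=\bar\sigma_j=0\quad\text{a.e. on }\Gamma. \tag{4.5}$$

Thus $\bar w_j$ solves (2.4) with zero sources and $\eta=\eta_j$.

Let $(\hat y,\hat\lambda)$ solve the homogeneous system. Since $H$ and $bb^\top$ are symmetric, $\int_\Omega(\bar y_j\cdot\hat\lambda-\hat y\cdot\bar\lambda_j)$ is constant in time. It vanishes at $t=0$ and equals $-\int_\Omega\hat y(T)\cdot\alpha\eta_j$ at $t=T$. Hence $\hat y(T)=\hat\lambda(T)=0$, and Lemma 4.1 proves (N). By Lemma 4.2(a), the functions $\bar\sigma_j$ have no common zero. Now (4.5) gives $|\Gamma|=0$.

*Step 4: the events.* An event in $M\in\{\Omega,\partial\Omega\}$ is a solution of $j_M\sigma=(u_a,0)$ or $j_M\sigma=(u_b,0)$. By (2.5), a failure of (J1) or (J2) means that one of the following exists:

- an event at $t=0$ or $t=T$;
- an event with $\partial_t\sigma=0$;
- an event and a unit vector $v$ with $\nabla_M^2\sigma\,v=0$;
- a boundary event with $\partial_n^2\sigma=0$;
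- two different events at the same time.

In the last four cases we may assume $0<t<T$. Each case is a system $F(\kappa,s)=0$ of $\nu+1$ equations, where the unknown $\kappa$ ranges over a manifold of some dimension $\nu$. Cover these manifolds by countably many compact coordinate cubes, and fix one such cube $K$.

Let $s^*$ have the properties found in Steps 2 and 3. Near $s^*$, the global solution is the branch of Proposition 2.5. By Lemma 2.3, $F$ is Lipschitz in $\kappa\in K$, uniformly for $s$ near $s^*$.

As a function of the target with values in $C(K)^{\nu+1}$, $F$ is strictly differentiable at $p(s^*)$. In the first case this follows from (L1). In the others, take a time cutoff $\zeta\in C_c^\infty(0,T)$ and use
$$(-\partial_t-D\Delta)(\zeta\lambda)=-\zeta'\lambda-\zeta R_y^\top\lambda.$$
By the Schauder estimates, this represents $\zeta\lambda\in C^{2+\beta,1+\beta/2}$ as a smooth function of $w\in W^{2m}$.

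Fix $\kappa_0\in K$. By Lemma 4.2, the derivative of $F(\kappa_0,\cdot)$ with respect to some $\nu+1$ of the coordinates $s_j$ is invertible at $s^*$. Let $\kappa,\kappa'$ be near $\kappa_0$, and let $s,s'$ be near $s^*$ and differ only in these coordinates. If $F(\kappa,s)=F(\kappa',s')=0$, then
$$|s-s'|\le c|F(\kappa,s)-F(\kappa,s')|=c|F(\kappa',s')-F(\kappa,s')|\le c|\kappa-\kappa'|.$$
In each such $(\nu+1)$-dimensional slice, the exceptional $s$ therefore form a Lipschitz image of a subset of $\mathbb R^\nu$, which is a null set.

By Fubini's theorem and compactness of $K$, the set of $s$ for which $F(\cdot,s)$ has a zero in $K$ is null in a neighborhood of $s^*$. Countably many of these neighborhoods cover almost all of $[-1,1]^{\mathbb N}$. Taking the union over the cubes $K$ completes the proof. ∎

## 5. Taylor Expansion of the Solutions and Examples

In the situation of Theorem 3.1, let $\xi^N$, $\mathbf w^N$ and $S^N$ be the Taylor polynomials of degree $N$, at $p_*$, of $\xi(p)$, $w_p\circ\Theta_p$ and $\sigma_p\circ\Theta_p$. We define the update of order $N$ by

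$$w^N=\mathbf w^N\circ\Theta_{\xi^N}^{-1},\qquad u^N=\Pi\big(S^N\circ\Theta_{\xi^N}^{-1}\big). \tag{5.1}$$

The control $u^N$ is feasible by construction.

**THEOREM 5.1 (Geometric convergence).** *Let $w_*$ be a regular critical point for $p_*\in P$. There are $c,r>0$ such that, for all $p\in P$ with $\|p-p_*\|\le r/2$ and all $N\ge0$,*

$$\|u^N-u_p\|_\infty+\|w^N-w_p\|_\infty\le c\left(\frac{\|p-p_*\|}r\right)^{N+1}.$$

*The Taylor polynomial of the objective value satisfies the same bound.*

*Proof.* Choose $r$ smaller than the radii of convergence, and so small that every $\xi^N$ lies in the domain of (3.1). The Taylor remainders then obey the stated bound. Next,
$$\|w^N-w_p\|_\infty\le\|\mathbf w^N-w_p\circ\Theta_p\|_\infty+\|w_p\circ\Theta_p-w_p\circ\Theta_{\xi^N}\|_\infty.$$
The functions $w_p$ are uniformly Lipschitz in $x$. By Lemma 2.3 they are also uniformly Lipschitz in $t$ near the supports of the $\omega_j$. The last term is therefore at most $c\|\xi(p)-\xi^N\|$. The same argument applies to $\sigma_p$, and $\Pi$ is nonexpansive. ∎

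**REMARK 5.2.** Along a given parameter direction, the coefficients are computed recursively from nominal data. Suppose that they are known through order $N-1$, and provisionally set the coefficient $g_N$ of $g$ to zero. The coefficient of order $N$ in Lemma 3.2 then solves one linear system with the operator of (2.4) and inhomogeneous data. This is the system which gives the first order sensitivities in [10]. Its solution determines the coefficient $e_N$ of $\mathcal E$, and (3.7) gives $g_N=-e_N$. With $(X_N,\vartheta_N)=\mathcal Rg_N$, one finally adds $X_N\cdot\nabla w_*+\vartheta_N\partial_tw_*$ to the provisional coefficient of $w_p\circ\Theta_p$.

The next result shows that the coordinates have to move. It applies to polynomial expansions and to reduced bases alike.

**PROPOSITION 5.3 (Fixed coordinates).** *Let $w_*$ be regular for $p_*\in P$, with all $\alpha_i>0$ and $\Gamma\ne\emptyset$. There is $\eta\in\mathcal H^m$ such that the controls $u_s$ for the targets $y_T+s\eta$ have the following property. For every small $\epsilon>0$ there is $c>0$ such that, for every $N\ge1$ and every $N$-dimensional subspace $E\subset C(\overline Q)$,*

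$$\sup_{|s|\le\epsilon}\ \inf_{v\in E}\|u_s-v\|_\infty\ge cN^{-3/2}.$$

*Proof.* By (J1), $\Gamma$ contains a point which is not an event. It therefore contains a point $z_0=(x_0,t_0)$ such that $t_0\in(0,T)$ is not an event time. Choose the $\omega_j$ to vanish near $t_0$. By Lemma 4.2(a), choose $\eta$ with $\bar\sigma(z_0)\ne0$.

Put $S_s=\sigma_s\circ\Theta_s$ and $S_s'=(\nabla\sigma_s)\circ\Theta_s$. At time $t_0$,
$$\partial_s\sigma_s=(\partial_sS_s-S_s'\cdot\partial_s\phi_s)\circ\phi_s^{-1}.$$
By Lemma 3.2, this is Lipschitz in $s$, uniformly in $x$. For small $s'$, the function $s\mapsto u_s(\Theta_{s'}(z_0))$ is thus uniformly $C^{1,1}$ on both sides of $s=s'$. At $s=s'$, its derivative jumps by at least some fixed $\kappa>0$.

Let $h=\epsilon'/(2N+1)$ with $0<\epsilon'\le\epsilon$, and form the matrix

$$B_{il}=\big(u_{(i+1)h}-2u_{ih}+u_{(i-1)h}\big)(\Theta_{lh}(z_0)),\qquad1\le i,l\le2N.$$

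Up to entries of size $O(h^2)$, it is diagonal with diagonal entries of modulus at least $\kappa h$. For a small $\epsilon'$ independent of $N$, all its singular values are at least $\kappa h/2$. Its Frobenius distance from the matrices of rank at most $N$ is therefore at least $\sqrt N\kappa h/2$. If $E$ approximates every $u_s$ within $e$, this distance is at most $8Ne$. The assertion follows. ∎

Condition (J2) cannot be removed by allowing more general coordinates. The reason is the infinite speed of diffusion. A substance which is initially absent appears everywhere as soon as it is supplied anywhere.

**PROPOSITION 5.4 (Simultaneous events).** *Consider (1.1) with $u_a=0$, $y_{20}=0$ and $\alpha_i>0$. Let $w_*$ be a critical point for $p_*\in P$ satisfying (N) and (J1). Suppose that $\sigma_*<0$ for $t<t_*$, where $0<t_*<T$, and that $\sigma_*(\cdot,t_*)$ vanishes at two different points $x_1,x_2$. Vary only the target, in a ball of $\mathcal H^2$ about its nominal value.*

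*Then there is no family of continuous maps $\Theta_p:\overline Q\to\overline Q$, with $\Theta_{p_*}=\mathrm{id}$, for which $\Theta_p(z)$ and $y_{2,p}(\Theta_p(z))$ are analytic on that ball for every $z\in\overline Q$.*

*Proof.* For $t>0$, the strong maximum principle shows that $y_{2,p}(x,t)=0$ if and only if $\sigma_p\le0$ on $\overline\Omega\times[0,t]$. Suppose that the family exists. If $t<t_*$, then $y_{2,p}(\Theta_p(x,t))$ vanishes for $p$ near $p_*$. By analyticity it vanishes on the whole ball, and by continuity it also does so for $t=t_*$.

Let $\tau(p)$ be the time component of $\Theta_p(x_1,t_*)$. Near $p_*$ we have $\sigma_p(x_i,\tau(p))\le0$, with equality at $p_*$. Differentiation in any target direction $\eta$ gives
$$\bar\sigma(x_i,t_*)+\partial_t\sigma_*(x_i,t_*)\,\tau'(p_*)\eta=0,\qquad i=1,2.$$
Thus $\eta\mapsto(\bar\sigma(x_1,t_*),\bar\sigma(x_2,t_*))$ has rank at most one, contrary to Lemma 4.2(e). ∎

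**EXAMPLE 5.5.** These hypotheses can be met. Let $\Omega$ be the unit disc, and take $k=0$, $D_i=\alpha_i=\gamma=1$, $u_a=y_{20}=0$ and $y_{10}=y_{1T}=1$. Let $\kappa>2$ be the first positive zero of the derivative of the Bessel function $J_2$. In polar coordinates, put

$$\lambda_1=0,\qquad \lambda_2=e^{\kappa^2(t-T/2)}\,\frac{J_2(\kappa r)}{J_2(\kappa)}\cos2\varphi-1.$$

Take $u_b>e^{\kappa^2T/2}$ and $u=\Pi(\lambda_2)$, solve for $y$, and set $y_{2T}=y_2(T)+\lambda_2(T)$. By Lemma 2.2, this gives a critical point for a parameter in $\hat P$. The problem is strictly convex, and (N) holds.

The only events are at $x=(\pm1,0)$, $t=T/2$. There $\partial_t\sigma=\kappa^2$, and the Hessian has the eigenvalues $4-\kappa^2$ and $-4$. So (J1) holds.

Now replace $y_{2T}$ by a nearby even element of $\mathcal H$, and, if desired, take small $k_i>0$. By Proposition 2.5, conditions (N) and (J1) and the two events persist. Local uniqueness makes the new critical point even in $x$, so the events remain simultaneous. The switching function is still negative at $t=0$, and its earliest zeros are necessarily events. Proposition 5.4 therefore applies.

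## 6. Conclusion

For analytic data and constant control bounds, the first order sensitivities of a regular solution extend to a convergent expansion, provided that space and time move with the active set. The expansion passes through the appearance, merging and disappearance of active regions, including those at the boundary. Each further order in a given direction requires one solve with the same linearized optimality operator. For positive terminal weights and a priori bounded states, the hypotheses hold at the global solution for an open dense set of parameters, and they can be achieved by perturbing the target alone.

We have not estimated the radius of convergence, nor described the solution at exceptional parameters. Example 5.5 shows that such a description must take the temporal order of the events into account.
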